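# The bias of maximum likelihood and M-estimators with rough scores: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dæhlen, Hjort and Hobæk Haff (2024) give the $1/n$ term of the bias of maximum likelihood and M-estimators in possibly misspecified models, assuming four derivatives of the log-likelihood. We write this term using population quantities only, and determine how rough the score may be for it to remain correct. We assume that the expected loss has three derivatives and a positive definite Hessian, that the score variance is continuously differentiable, and that large estimation errors contribute negligibly to the mean. The formula then holds for every locally Lipschitz loss whose score is non-lattice, has an envelope with all moments, and oscillates by $O(\varepsilon^\gamma)$ in quadratic mean over balls of radius $\varepsilon$, for some $\gamma>1/3$. The loss need not be convex, and the score need not be continuous or of bounded variation. A counterexample shows that the result fails at $\gamma=1/3$. For lattice scores we give an error bound that is sharp up to a constant. For twice continuously differentiable losses, second moments suffice and no lattice condition is needed. We also give a consistent estimator of the bias coefficient.

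**KEYWORDS** bias estimation, M-estimators, misspecified models, non-lattice distributions, non-smooth loss functions

## 1 | INTRODUCTION

The bias of a regular maximum likelihood estimator is of order $1/n$. Cox and Snell (1968) computed the coefficient in correctly specified models, and Rilstone et al. (1996) and Newey and Smith (2004) obtained versions for smooth estimating equations from stochastic expansions. Theorem 3 of Dæhlen et al. (2024), henceforth DHH, gives the limit of $n\mathrm E(\hat\theta-\theta_0)$ under misspecification, and their Theorem 4 extends it to M-estimators. They need this limit to estimate mean squared errors accurately enough for the focused information criterion (FIC). Their conditions include four derivatives of the log-likelihood, fourth moments, and uniform integrability of the fourth power of a remainder term.

Kosmidis and Lunardon (2024) connected the smooth bias formula to the gradient of the penalty in Takeuchi's information criterion. Their theory also uses several derivatives, and they note that non-differentiable estimating functions are not directly covered.

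Work on the non-smooth case has concentrated on particular estimators. Lee et al. (2018) treat regression quantiles by the generalized function heuristic of Phillips (1991). Portnoy (2012) gives accurate normal approximations for regression quantiles. The closest rigorous result we know is that of Franguridi et al. (2020), who derive a second-order bias formula for linear quantile regression and its instrumental variable version, and find terms that the heuristic misses. These arguments use the special form of the quantile score. We are not aware of a published theorem for general non-convex, non-differentiable losses, or of one identifying how much smoothness is needed.

We measure roughness by the exponent $\gamma$ in a quadratic mean bound on the local oscillation of the score. Smooth scores have $\gamma=1$, and scores with ordinary jumps, as in clustering or broken-stick regression, have $\gamma=1/2$. Under moment, tail and non-lattice conditions, and with smooth population quantities, we show that the bias formula holds for all $\gamma>1/3$ and can fail at $\gamma=1/3$. The result concerns the actual expectation of any measurable minimizer. For smooth losses we also reduce the requirements on the individual loss to two derivatives and two moments, so our theorem contains the bias formulas in Theorems 3 and 4 of DHH.

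Section 2 states the main theorem and shows that it is sharp. Section 3 treats estimation of the bias, focus parameters and examples. The main theorem is proved in the Appendix.

## 2 | THE BIAS WITHOUT DIFFERENTIABILITY

Let $Y,Y_1,Y_2,\ldots$ be i.i.d., and let $\hat\theta$ be a measurable minimizer of $\sum_{i=1}^n\rho(Y_i,\theta)$ over $\Theta\subseteq\mathbb R^p$. Maximum likelihood corresponds to $\rho=-\log f_\theta$, where the model need not be correct. Let $\theta_0$ be an interior point of $\Theta$ that minimizes $M(\theta)=\mathrm E[\rho(Y,\theta)-\rho(Y,\theta_0)]$, and let $\mathcal N\subseteq\Theta$ be a closed ball centred at $\theta_0$.

We assume that $\rho(y,\cdot)$ is Lipschitz on $\mathcal N$. The score $\psi(y,\theta)$ is a jointly measurable function, defined for all $\theta\in\mathcal N$, that equals $\nabla_\theta\rho(y,\theta)$ for Lebesgue almost all $\theta$. If the gradient exists everywhere, we take $\psi$ to be the gradient. Put

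$$Z=\psi(Y,\theta_0),\qquad J(\theta)=\nabla^2M(\theta),\qquad K(\theta)=\operatorname{Var}\psi(Y,\theta).$$

When the argument is omitted, $J$, $K$ and their derivatives are evaluated at $\theta_0$. Define

$$c=\tfrac12J^{-1}\nabla_\theta\operatorname{Tr}[J(\theta)^{-1}K(\theta)]\Big|_{\theta_0}
=\tfrac12J^{-1}\Big(\operatorname{Tr}(J^{-1}\partial_jK)-\operatorname{Tr}(\partial_jJ\,J^{-1}KJ^{-1})\Big)_{j=1}^p.\tag{1}$$

For a smooth loss, the matrices $V_j$ and $W_j$ of DHH satisfy $\operatorname{Tr}(J^{-1}V_j)=\frac12\operatorname{Tr}(J^{-1}\partial_jK)$ and $W_j=-\partial_jJ$. Then (1) is their formula (16). But (1) differentiates only after taking expectations, so it also makes sense for rough losses.

An informal argument explains the formula. Near a point $\theta$, minimization lowers the criterion by about $\frac12\operatorname{Tr}[J(\theta)^{-1}K(\theta)]$ on average by fitting noise. The estimator is drawn towards points where this gain is large, against a curvature of $nJ$. This reasoning can fail if part of the noise oscillates too quickly in $\theta$ for the minimizer to exploit it.

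### 2.1 | The main theorem

Let

$$L(y)=1+\sup_{\theta\in\mathcal N}|\psi(y,\theta)|,\qquad D_\varepsilon(y,\theta)=\sup_{\theta'\in\mathcal N,\ |\theta'-\theta|\le\varepsilon}|\psi(y,\theta')-\psi(y,\theta)|,$$

and

$$\omega=\inf\{|J^{1/2}\xi|:\ \xi\ne0,\ |\mathrm Ee^{i\xi\cdot Z}|=1\}.$$

We call the score *non-lattice* if this set is empty, in which case $\omega=\infty$. This is weaker than Cramér's condition.

**Theorem 1.** *Assume the following.*

- *(B1) $M$ is twice continuously differentiable near $\theta_0$, $J$ is positive definite, $J(\cdot)$ is differentiable at $\theta_0$, and $K(\cdot)$ is continuously differentiable near $\theta_0$.*
- *(B2) $n\mathrm E[\,|\hat\theta-\theta_0|;\ |\hat\theta-\theta_0|>r\,]\to0$ for every $r>0$.*

*(a) Suppose that $\rho(y,\cdot)$ is twice continuously differentiable on $\mathcal N$, and that $|Z|$ and $\sup_{\mathcal N}\|\nabla^2\rho(Y,\theta)\|$ have finite second moments. Then*

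$$n\mathrm E(\hat\theta-\theta_0)\to c.\tag{2}$$

*(b) Suppose instead that $L(Y)$ has finite moments of all orders and that, for some $\gamma>1/3$ and $C<\infty$,*

$$\mathrm ED_\varepsilon(Y,\theta)^2\le C\varepsilon^{2\gamma}\qquad(\theta\in\mathcal N,\ 0<\varepsilon\le1).\tag{3}$$

*If the score is non-lattice, then (2) holds. More generally, if $\omega>0$, then*

$$\limsup_{n\to\infty}\big|J^{1/2}\{n\mathrm E(\hat\theta-\theta_0)-c\}\big|\le C_p/\omega,\tag{4}$$

*where $C_p$ depends only on $p$.*

Condition (3) is the $L^2$-continuity condition familiar from first-order theory; see Andrews (1994). It imposes no geometric structure on the discontinuities of the score.

Part (a) follows from a leave-one-out identity. For part (b), we add a linear term to the criterion and study the expected optimal value, whose slope gives the bias. We smooth the loss at scale $n^{-3/4}$ and compute a long-range average of the slope by replacing observations one at a time. A Fourier argument removes the averaging, and exchangeability removes the smoothing.

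Several of these tools are borrowed. Pimentel (2014) uses linear perturbations to study the location of a maximum. The replacement method is Lindeberg's; see Chatterjee (2006). Our change of variables is the one behind exact density formulas for M-estimators (Skovgaard, 1990), and band-limited test functions are standard in non-lattice local limit theory (Stone, 1965).

### 2.2 | The tail condition

Condition (B2) replaces the uniform integrability condition (A3) of DHH. On a compact parameter set it can be checked from the loss alone.

**Lemma 1.** *(i) Let $q(y,\theta)$ be continuous in $\theta$ on a compact set, with $\mathrm E\sup_\theta|q(Y,\theta)|^2<\infty$. For every $\varepsilon>0$,*

$$\Pr\Big(\sup_\theta\Big|n^{-1}\sum_iq(Y_i,\theta)-\mathrm Eq(Y,\theta)\Big|>\varepsilon\Big)=o(1/n).$$

*(ii) Condition (B2) holds if $\Theta$ is compact, $\rho(y,\cdot)$ is continuous, $\theta_0$ is the unique minimizer of $M$, and $\mathrm E\sup_\Theta|\rho(Y,\theta)-\rho(Y,\theta_0)|^2<\infty$.*

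*Proof.* Let $\bar X$ be an average of centred, square integrable i.i.d. variables. Then $n\bar X^2$ is uniformly integrable, so

$$n\Pr(|\bar X|>\varepsilon)\le\varepsilon^{-2}\mathrm E[n\bar X^2;\ n\bar X^2>n\varepsilon^2]\to0.$$

The class in (i) is covered by finitely many brackets of arbitrarily small $L^1$-size with square integrable endpoints (van der Vaart, 1998, Example 19.8). This gives (i). For (ii), apply (i) to $\rho(y,\theta)-\rho(y,\theta_0)$. Since $M$ is bounded away from zero on $\{|\theta-\theta_0|\ge r\}$, we get $\Pr(|\hat\theta-\theta_0|>r)=o(1/n)$, and $\Theta$ is bounded. ∎

Conditions (A1)–(A4) of DHH imply those of Theorem 1(a). Indeed, (A1) and (A4) give square integrable envelopes for the first three derivatives of the loss, which together with (A2) gives (B1). Moreover, (A1) and (A3) give $\mathrm E|\hat\theta-\theta_0|^4=O(n^{-2})$, and hence (B2).

### 2.3 | Sharpness

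**Theorem 2.** *There is a loss on $\Theta=[-\frac12,\frac12]$ with $M(\theta)=\theta^2/2$, $K(\theta)\equiv1$ and $Z\sim\mathrm N(0,1)$ that satisfies (3) with $\gamma=1/3$ and all other assumptions of Theorem 1(b), but for which*

$$\limsup_{n\to\infty}n\mathrm E(\hat\theta-\theta_0)\le-0.15,\qquad\text{although }c=0.$$

*Proof.* Let $Y=(Z,U)$, with $Z\sim\mathrm N(0,1)$ independent of $U$, which is uniform on $[0,2\pi]$. Put $\rho(Y,\theta)=\int_0^\theta\psi(Y,x)\,dx$, where

$$\psi(Y,\theta)=\theta+Z\sqrt{1-\theta_+}+\sqrt{2\theta_+}\,\cos\big(U+100\,\theta^{-1/2}\big)$$

and the last term is zero for $\theta\le0$. Then $M$ and $K$ are as stated, $\theta_0=0$ and $L\le|Z|+3$. Lemma 1 gives (B2). The last term of $\psi$ is $O(\varepsilon^{1/3})$ for $\theta\le2\varepsilon^{2/3}$, and its derivative is $O(\varepsilon^{-2/3})$ for $\theta\ge\varepsilon^{2/3}$. Hence (3) holds with $\gamma=1/3$.

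With $S=\sum_jZ_j$ and $V=\sum_je^{iU_j}$, the criterion is $n\theta^2/2+S\phi(\theta)+\operatorname{Re}[Vq(\theta)]$, where

$$\phi(\theta)=\int_0^\theta\sqrt{1-x_+}\,dx=\theta-\tfrac14\theta_+^2+O(\theta_+^3),\qquad q(\theta)=\int_0^{\theta_+}\sqrt{2x}\,e^{100i/\sqrt x}dx.$$

Integration by parts gives $|q(\theta)|\le4\sqrt2\,\theta^2/100$.

Let $v$ be the minimum of the criterion. For fixed $V$ it is a concave Lipschitz function of $S$, with derivative $\phi(\hat\theta)$ almost everywhere. Gaussian integration by parts therefore gives

$$n\mathrm E\phi(\hat\theta)=\mathrm E(Sv).\tag{5}$$

Put $\theta_*=-S/n$, and write the criterion as $\frac n2(\theta-\theta_*)^2-S^2/(2n)+R(\theta)$. Outside an event of probability smaller than any power of $1/n$, we have $|S|,|V|\le n^{2/3}$, and so $|R(\theta)|\le Cn^{2/3}\theta^2$. Comparing the criterion at $\hat\theta$ and $\theta_*$ then yields

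$$\hat\theta=\theta_*\{1+O(n^{-1/6})\},\qquad R(\hat\theta)\le v+S^2/(2n)\le R(\theta_*).$$

Consequently, for large $n$,

$$\big|v+S^2/(2n)+\tfrac14S(\theta_*)_+^2\big|\le\{0.06|V|+o(1)|S|\}\theta_*^2.$$

Multiply by $S$ and take expectations. We have $\mathrm ES^3=0$, $\mathrm E[S^2(\theta_*)_+^2]=3/2$, $\mathrm E|V|\le\sqrt n$ and $\mathrm E|Z|^3<1.6$. It follows that $\limsup|\mathrm E(Sv)+3/8|\le0.1$. Finally, $n\mathrm E[\hat\theta-\phi(\hat\theta)]\to1/8$, so (5) gives $\limsup|n\mathrm E\hat\theta+1/4|\le0.1$. ∎

This estimator is also a maximum likelihood estimator in a misspecified model. Take the density $ae^{-\rho(y,\theta)}$ with respect to the law of $Y$, for a small constant $a>0$, and put the remaining mass on one extra point.

The lattice term in (4) cannot be removed either. Let $Y$ be uniform on $[0,1]$ and $\psi(y,\theta)=a\{I(y\le\theta)-\tau\}$, with $a>0$ and $0<\tau<1$. Then $J=a$, $\omega=2\pi/\sqrt a$ and $c=\frac12-\tau$. For the minimizer $\hat\theta=Y_{(\lceil n\tau\rceil)}$,

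$$n\mathrm E(\hat\theta-\tau)-c=\lceil n\tau\rceil-n\tau-\tfrac12+o(1).$$

The left-hand side of (4) therefore equals $\pi/\omega$, and every $\omega\in(0,\infty)$ occurs.

## 3 | ESTIMATING THE BIAS

### 3.1 | A consistent estimator, and focus parameters

The estimator of $c$ in DHH uses derivatives of the score. We use difference quotients instead, a standard device for non-smooth criteria (Hong et al., 2015). Let $a_n=n^{-1/5}$ and $\Delta_jf(\theta)=[f(\theta+a_ne_j)-f(\theta)]/a_n$. Write $\bar\psi(\theta)$ and $K_n(\theta)$ for the sample averages of $\psi(Y_i,\theta)$ and $\psi(Y_i,\theta)\psi(Y_i,\theta)^T$. Define $\hat c$ by making the following substitutions in (1):

$$J_{kl}\mapsto\Delta_k\bar\psi_l(\hat\theta),\quad\partial_jJ_{kl}\mapsto\Delta_j\Delta_k\bar\psi_l(\hat\theta),\quad K\mapsto K_n(\hat\theta),\quad\partial_jK\mapsto\Delta_jK_n(\hat\theta).$$

**Theorem 3.** *Under the assumptions of Theorem 1(a), or those of Theorem 1(b) with a non-lattice score, $\hat c\to c$ in probability. If $\mu:\Theta\to\mathbb R$ is Lipschitz, and twice continuously differentiable near $\theta_0$, then also*

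$$n\mathrm E[\mu(\hat\theta)-\mu(\theta_0)]\to\nabla\mu(\theta_0)^Tc+\tfrac12\operatorname{Tr}[\nabla^2\mu(\theta_0)J^{-1}KJ^{-1}].$$

The proof is in Appendix A.7. When $\mu(\hat\theta)$ is the consistent reference estimator in the FIC of DHH, this limit is the constant $c_0$ in their criterion.

### 3.2 | Examples

*Broken-stick regression.* Fit $m(x,\theta)=\theta_1+\theta_2x+\theta_3(x-\theta_4)_+$ by least squares over a compact set, without assuming that the model is correct. Suppose that:

- the least false parameter is unique and interior, with $J$ positive definite and a nonzero change of slope;
- the covariate $X$ is bounded and has a bounded density, positive at the knot;
- the response $T$ has a conditional density, and each of its conditional moments is bounded in $x$;
- the density of $X$ and the first two conditional moments of $T$ are continuously differentiable near the knot.

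The criterion is neither convex nor differentiable. However,

$$D_\varepsilon\le C(1+|T|)\{\varepsilon+I(|X-\theta_4|\le\varepsilon)\},$$

so (3) holds with $\gamma=1/2$. Splitting the integrals at the knot gives (B1), and Lemma 1 gives (B2). For $\xi\ne0$, the variable $\xi\cdot Z$ has a conditional density on the event $\xi\cdot\nabla m(X,\theta_0)\ne0$, which has positive probability. So the score is non-lattice and (2) holds.

*Two-means clustering.* With centres $\theta_1\pm\theta_2$, the loss is $\frac12(|y-\theta_1|-\theta_2)^2$. Let $Y\sim\mathrm N(0,1)$ and $a=\sqrt{2/\pi}$, and let $\Theta$ be a small compact neighbourhood of $\theta_0=(0,a)$. Again $\gamma=1/2$ and the score is non-lattice.

With $\varphi$ the standard normal density, the diagonal of $J(\theta)$ is $(1-2\theta_2\varphi(\theta_1),\,1)$. Both diagonal entries of $\mathrm E\psi\psi^T$ equal $2\mathrm E\rho(Y,\theta)$, which is stationary at $\theta_0$ with value $1-a^2$. The off-diagonal entries of both matrices vanish at $\theta_0$. Hence

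$$n\mathrm E(\hat\theta_2-a)\to\frac{a}{2(1-a^2)}\approx1.10.$$

## 4 | CONCLUDING REMARKS

Under the other assumptions of Theorem 1(b), condition (3) guarantees the bias formula for non-lattice scores exactly when $\gamma>1/3$.

We have not tried to minimize the number of moments in part (b). For non-smooth lattice scores, which include quantile regression with an intercept, the theorem gives the bound (4) but does not identify the limit points. The proof also relies on $\hat\theta$ being a minimizer, so it does not cover general Z-estimators.

## APPENDIX. COMPLETE PROOFS

Theorem 1 is equivariant under affine reparametrization, so in its proof we take $\theta_0=0$ and $J=I$. Then

$$c_j=\tfrac12\operatorname{Tr}\partial_jK-\tfrac12\operatorname{Tr}(\partial_jJ\,K),\qquad\partial_jM(\theta)=\theta_j+\tfrac12\theta^T\partial_jJ\,\theta+o(|\theta|^2).\tag{6}$$

We have $|\rho(y,\theta+h)-\rho(y,\theta)-h\cdot\psi(y,\theta)|\le|h|D_{|h|}(y,\theta)$. Hence $\nabla M(\theta)=\mathrm E\psi(Y,\theta)$ in both parts of the theorem, and $\mathrm EZ=0$. We write $Z_i=\psi(Y_i,0)$, $\bar Z$ for their average, and $\|\cdot\|_q$ for the $L^q$-norm. Constants $C$ do not depend on $n$, which is taken large.

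### A.1 Twice differentiable losses

*Proof of Theorem 1(a).* Let $H(y)=\sup_{\mathcal N}\|\nabla^2\rho(y,\theta)\|$, and let $J_n(\theta)$ be the sample average of the Hessians. Both $H$ and $L$ are square integrable. Choose a small $r$ such that $\|J(\theta)-I\|\le1/4$ for $|\theta|\le r$, and put

$$\Omega_n=\Big\{\sup_{|\theta|\le r}\|J_n(\theta)-I\|\le\tfrac12,\ |\bar Z|<r/4\Big\}.$$

Lemma 1 gives $\Pr(\Omega_n^c)=o(1/n)$. On $\Omega_n$ the criterion has a unique minimizer $t_n$ over $|\theta|\le r$, and $|t_n|\le4|\bar Z|<r$. Set $t_n=0$ off $\Omega_n$.

Since $\hat\theta=t_n$ on $\Omega_n\cap\{|\hat\theta|\le r\}$, condition (B2) gives $\mathrm E|\hat\theta-t_n|=o(1/n)$. The score equation and uniform integrability of $n|\bar Z|^2$ give $\sqrt n(t_n+\bar Z)\to0$ in $L^2$. So by (6),

$$n\mathrm E\,\partial_jM(t_{n-1})=n\mathrm E(t_{n-1})_j+\tfrac12\operatorname{Tr}(\partial_jJ\,K)+o(1).\tag{7}$$

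By symmetry, $\mathrm E[\psi(Y_n,t_n);\Omega_n]=0$. By independence, $\mathrm E\psi(Y_n,t_{n-1})=\mathrm E\nabla M(t_{n-1})$. Let $\Omega=\Omega_n\cap\Omega_{n-1}$, and let $\bar L$ be the average of the $L(Y_i)$. Independence, symmetry and the Cauchy–Schwarz inequality give

$$\mathrm E[L(Y_n);\Omega^c]\le\mathrm EL\,\{\Pr(\Omega_{n-1}^c)+\Pr(\Omega_n^c)\}+\|\bar L-\mathrm EL\|_2\Pr(\Omega_n^c)^{1/2}=o(1/n).$$

Therefore

$$n\mathrm E\nabla M(t_{n-1})=\mathrm E\big[n\{\psi(Y_n,t_{n-1})-\psi(Y_n,t_n)\};\Omega\big]+o(1).$$

Let $\bar J$ and $\bar H$ be the averages of $J_n$ and $\nabla^2\rho(Y_n,\cdot)$ over the segment from $t_n$ to $t_{n-1}$. On $\Omega$ the two score equations give $n\bar J(t_{n-1}-t_n)=\psi(Y_n,t_{n-1})$. The integrand above is thus $\bar H\bar J^{-1}\psi(Y_n,t_{n-1})$. It is bounded by $2H(Y_n)L(Y_n)$ and differs from $\nabla^2\rho(Y_n,0)Z_n$ by $o_{pr}(1)$. Its mean therefore tends to $\mathrm E[\nabla^2\rho(Y,0)Z]=\frac12\nabla\operatorname{Tr}K$. Comparison with (7) proves (2). ∎

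### A.2 Localization and smoothing

In Sections A.2–A.6 we assume the conditions of Theorem 1(b), with $\omega>0$. This implies that $K$ is nonsingular. Decreasing $\gamma$ if necessary, we take $1/3<\gamma\le1/2$. Put

$$\delta=n^{-2/5},\qquad b=n^{-3/4},\qquad\eta=n^{-(3\gamma-1)/4},\qquad s=\sqrt{n\eta}.$$

The assumption $\gamma>1/3$ is what makes $\eta\to0$. We have $\eta\ge n^{-1/8}$ and

$$b^{\gamma-1}=\sqrt n\,\eta,\qquad nb^{1+\gamma}=\eta,\qquad nb^{2\gamma}=\sqrt n\,\eta^2,\qquad n^2b^2=\sqrt n.\tag{8}$$

We write $X\prec a_n$ if $\|X\|_q=O(n^\varepsilon a_n)$ for all $q\ge1$ and $\varepsilon>0$. A sequence is *negligible* if it is $O(n^{-j})$ for all $j$. An event is *overwhelming* if its complement has negligible probability. The variables below are bounded by polynomials in $n$ and $\sum_iL(Y_i)$. Changing them outside an overwhelming event therefore has a negligible effect on their means.

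Let $\zeta:\mathbb R^p\to[0,1]$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. Define

$$e(Y,\theta)=\rho(Y,\theta)-\rho(Y,0)-Z\cdot\theta-\tfrac12|\theta|^2,\qquad g(Y,\theta)=\zeta(\theta/\delta)e(Y,\theta).$$

Let $\dot g$ be the version of $\nabla g$ given by $\psi$ and the product rule, and let $\tilde D_\varepsilon$ be its oscillation, defined like $D_\varepsilon$ but on $\mathbb R^p$. Note that $\dot g(Y,0)=0$.

With $U=D_{4\delta}(Y,0)+\delta$, we have $|\dot g|\le CU$ and $\|U\|_2\le C\delta^\gamma$. For $\varepsilon\le\delta$, the product rule gives $\tilde D_\varepsilon\le D_\varepsilon+CU\varepsilon/\delta$ when $|\theta|\le3\delta$, and $\tilde D_\varepsilon=0$ otherwise. Hence, for all $\theta\in\mathbb R^p$ and $\varepsilon>0$,

$$|\dot g(Y,\theta)|\le CL(Y),\qquad\|\tilde D_\varepsilon(Y,\theta)\|_2\le C\varepsilon^\gamma.$$

By (B1), the mean $\bar g(\theta)=\mathrm Eg(Y,\theta)=\zeta(\theta/\delta)\{M(\theta)-|\theta|^2/2\}$ satisfies $|\nabla\bar g(\theta)|\le C|\theta|^2$ and $\|\nabla^2\bar g\|\le C\delta$.

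Let $\kappa$ be a smooth even probability density supported in the unit ball. A subscript $b$ denotes convolution in $\theta$ with $b^{-p}\kappa(\cdot/b)$. Put $w(Y,\theta)=Z+\nabla g_b(Y,\theta)$. Then $|w|\le CL$ and $\|\nabla w\|\le CL/b$. Moreover, uniformly in $\theta$,

$$\|w(Y,\theta)-Z\|_2\le C\delta^\gamma,\quad\|w(Y,\theta+h)-w(Y,\theta)\|_2\le C|h|^\gamma,\quad\|\nabla w(Y,\theta)\|_2\le C\sqrt n\,\eta.\tag{9}$$

**Lemma 2.** *(i) $\sup_{\mathcal N}|\sum_{i\le n}\{\psi(Y_i,\theta)-\mathrm E\psi(Y,\theta)\}|\prec\sqrt n$, and the same holds for $\psi\psi^T$.*

*(ii) Uniformly in $m\le n+1$, the sum $G=\sum_{i\le m}g(Y_i,\cdot)$ satisfies*

$$\sup_\theta|G-G_b|\prec nb^2\eta,\qquad\sup_\theta\|\nabla^2G_b\|\prec n\eta.$$

*Proof.* For i.i.d. variables and $q\ge2$, Rosenthal's inequality states that

$$\Big\|\sum_{i\le m}(X_i-\mathrm EX)\Big\|_q\le C_q\big(\sqrt m\|X\|_2+m^{1/q}\|X\|_q\big).$$

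If $|X|\le CL^2$, the centred sum is therefore $\prec\sqrt n\|X\|_2+1$. Such bounds are preserved under maxima over polynomially many sums.

Use a grid of mesh $n^{-3}$. By (3), the summed oscillations around a grid point have mean $O(n^{1-3\gamma})$, and their maximum over the grid is $\prec1$. This proves (i).

Let $\dot G=\sum_{i\le m}\dot g(Y_i,\cdot)$. The same argument gives

$$\sup_{|\theta-\theta'|\le b}|\dot G(\theta)-\dot G(\theta')|\prec\sqrt n\,b^\gamma+1+n\delta b\le Cnb\eta.$$

Since $\kappa$ is even, $|G-G_b|$ is at most $b$ times this supremum. Since $\int\nabla\kappa=0$, the norm $\|\nabla^2G_b\|$ is at most $C/b$ times it. ∎

Define the localized and smoothed criteria on $\mathbb R^p$ by

$$A(\theta)=\tfrac n2|\theta|^2+\sum_{i=1}^n\{Z_i\cdot\theta+g(Y_i,\theta)\},\qquad B(\theta)=\tfrac n2|\theta|^2+\sum_{i=1}^n\{Z_i\cdot\theta+g_b(Y_i,\theta)\}.$$

**Lemma 3.** *There is a measurable minimizer $\tilde\theta$ of $A$ with $\mathrm E|\hat\theta-\tilde\theta|=o(1/n)$.*

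*Proof.* By Lemma 2(i), on an overwhelming event we have $n|\bar Z|\le n^{0.55}$ and

$$\Big|\sum_ie(Y_i,\theta)\Big|\le2n^{0.55}|\theta|+Cn|\theta|^3$$

near zero. Fix a small $r$. On this event, $n|\theta|^2/4-3n^{0.55}|\theta|$ is a lower bound for $A(\theta)$ on $\mathbb R^p$, and for $\sum_i\{\rho(Y_i,\theta)-\rho(Y_i,0)\}$ on $|\theta|\le r$. The bound is positive for $|\theta|>\delta$. The two functions agree for $|\theta|\le\delta$ and vanish at zero.

So if this event occurs and $|\hat\theta|\le r$, then $\hat\theta$ minimizes $A$, and we take $\tilde\theta=\hat\theta$. Otherwise we take any measurable minimizer. By (B2), the exceptional event has probability $\pi_n=o(1/n)$.

Every minimizer of $A$ either lies in the ball of radius $2\delta$ or equals $-\bar Z$. Hence

$$\mathrm E|\hat\theta-\tilde\theta|\le(r+2\delta)\pi_n+\|\bar Z\|_2\pi_n^{1/2}+\mathrm E[|\hat\theta|;|\hat\theta|>r]=o(1/n).\qquad∎$$

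For a function $f$ write $f^*(z)=\sup_\theta\{z\cdot\theta-f(\theta)\}$, and put

$$F_A=n\mathrm EA^*,\qquad F_B=n\mathrm EB^*,\qquad Q(z)=\tfrac12|z|^2+c\cdot z.$$

Both $F_A$ and $F_B$ are convex and bounded in absolute value by $Cn^2(1+|z|^2)$.

### A.3 The optimal value at large scales

Fix a real even Schwartz function $k$ whose Fourier transform equals one on the unit ball. Put $k_s=s^{-p}k(\cdot/s)$ and $\bar F=F_B*k_s$.

**Lemma 4.** *Uniformly for $|z|\le\sqrt n\,\eta^{1/4}$,*

$$\bar F(z)-\bar F(0)=Q(z)+o(s+|z|).$$

*Proof.* Let $h=z/n$. Let $B^h$ be $B$ with every $g_b(Y_i,\theta)$ replaced by $g_b(Y_i,\theta+h)$. Substituting $\theta+h$ for $\theta$ gives

$$B^*(z+x)=|z|^2/(2n)+h\cdot(x-n\bar Z)+(B^h)^*(x).$$

With $\mathcal V(f)=\int k_s(x)f^*(x)\,dx$, it follows that

$$\bar F(z)-\bar F(0)-\tfrac12|z|^2=n\mathrm E[\mathcal V(B^h)-\mathcal V(B)].$$

We shift the $n$ summands one at a time. At step $i$, write $Y=Y_i$, $\phi_v(\theta)=Z\cdot\theta+g_b(Y,\theta+v)$ and

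$$\Lambda(\theta)=\tfrac n2|\theta|^2+\sum_{l\ne i}Z_l\cdot\theta+\sum_{l<i}g_b(Y_l,\theta+h)+\sum_{l>i}g_b(Y_l,\theta).$$

The function $\Lambda$ is independent of $Y$. It suffices to show, uniformly in $i$, that

$$n^2\mathrm E[\mathcal V(\Lambda+\phi_h)-\mathcal V(\Lambda+\phi_0)]=c\cdot z+o(s+|z|).\tag{10}$$

We may work on the two independent overwhelming events

$$\Big\{\sup_\theta\|\nabla^2\Lambda-nI\|\le n\sqrt\eta,\ |\nabla\Lambda(0)|\le n^{0.55}\Big\}\quad\text{and}\quad\{L(Y)\le n^{1/8}\}.$$

There $\Lambda+\tau\phi_v$ has Hessian $n\{I+o(1)\}$ for $0\le\tau\le1$, so its gradient is a diffeomorphism of $\mathbb R^p$. Let $t(x)$ solve $\nabla\Lambda(t)=x$.

The first two $\tau$-derivatives of $(\Lambda+\tau\phi_v)^*(x)$ are $-\phi_v$ and $\nabla\phi_v^T[\nabla^2(\Lambda+\tau\phi_v)]^{-1}\nabla\phi_v$, evaluated at the maximizer. Apply Taylor's formula, and change variables from $x$ to the maximizer in the remainder. With $w=w(Y,\theta+v)$ and $\operatorname{cof}$ the cofactor matrix, this gives

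$$\begin{aligned}\mathcal V(\Lambda+\phi_v)-\mathcal V(\Lambda)={}&-\int k_s(x)\phi_v(t(x))\,dx\\&+\int_0^1(1-\tau)\int k_s(\nabla\Lambda+\tau w)\,w^T\operatorname{cof}(\nabla^2\Lambda+\tau\nabla w)\,w\;d\theta\,d\tau.\end{aligned}\tag{11}$$

*Removing the dependence on $\tau$.* Put $W(\theta)=s^{-p}(1+|\nabla\Lambda(\theta)|/s)^{-p-1}$, so that $\int W\,d\theta\le Cn^{-p}$. Within distance $s$ of $\nabla\Lambda(\theta)$ we have $|k_s|\le CW$ and $|\nabla k_s|\le CW/s$. Also $|w|\le CL\le s$.

First replace the cofactor matrix in (11) by $\operatorname{cof}\nabla^2\Lambda$. The integrand changes by at most $CWn^{p-2}L^2\|\nabla w\|$. By independence, the Cauchy–Schwarz inequality and (9), the effect on (10) is $O(\sqrt n\,\eta)=o(s)$.

Next replace $k_s(\nabla\Lambda+\tau w)$ by $k_s(\nabla\Lambda)$. The error in the integrand is

$$\{k_s(\nabla\Lambda+\tau w)-k_s(\nabla\Lambda)\}\,w^T(\operatorname{cof}\nabla^2\Lambda)\,w.$$

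On $|w|\le CL$ this is Lipschitz in $w$ with constant $CWn^{p-1}L^2/s$. Only the difference between its values for $v=h$ and $v=0$ enters (10). By (9), the effect is

$$O(n|h|^\gamma/s)=O(sn^{-\gamma/2}/\eta)=o(s),$$

because $\gamma/2>1/8$.

We now change variables back, drop the restriction on $L(Y)$ and integrate over $Y$. Write $\Sigma(\theta)=\mathrm E\,w(Y,\theta)w(Y,\theta)^T$ and $t=t(x)$. Up to $o(s)$, the left-hand side of (10) is

$$n^2\mathrm E\int k_s(x)\Big[-\{\bar g_b(t+h)-\bar g_b(t)\}+\tfrac12\operatorname{Tr}\big(\nabla^2\Lambda(t)^{-1}\{\Sigma(t+h)-\Sigma(t)\}\big)\Big]dx,\tag{12}$$

with the expectation taken over the first event. The range $|x|>\sqrt n$ is negligible. On the remaining range, $|t|+|h|\le\delta/2$.

*The first term of (12).* The vector $\nabla\Lambda(0)-\sum_{l\ne i}Z_l$ has mean $O(n(|h|+b)^2)=o(1)$ and variance $O(n(|h|+b)^{2\gamma})=o(n)$. Since $nt=\{I+o(1)\}\{x-\nabla\Lambda(0)\}$ and $\sqrt n\,h\to0$,

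$$n\mathrm E(t+\tau h)(t+\tau h)^T=K+o(1)+O(|x|/\sqrt n),\qquad0\le\tau\le1.$$

By (6), $\partial_j\bar g_b(\theta)=\frac12\theta^T\partial_jJ\,\theta+o(|\theta|^2)+O(b^2)$ on $|\theta|\le\delta/2$. We also have $\int k_s=1$, $\int|k_s|=O(1)$ and $\int|x||k_s(x)|\,dx=o(\sqrt n)$. So the first term contributes

$$-\tfrac12\sum_jz_j\operatorname{Tr}(\partial_jJ\,K)+o(|z|).$$

*The second term of (12).* Let $\tilde K(\theta)=\mathrm E(Z+\dot g)(Z+\dot g)^T$. The difference $\tilde K_b-\Sigma$ is the expected covariance matrix of $\dot g$ under the smoothing kernel, so it is $O(b^{2\gamma})$. On $|\theta|\le\delta$,

$$\tilde K(\theta)=K(\theta)+(\nabla M(\theta)-\theta)(\nabla M(\theta)-\theta)^T,$$

and its partial derivatives there equal $\partial_jK+o(1)$. Hence

$$\Sigma(t+h)-\Sigma(t)=\sum_jh_j\partial_jK+o(|h|)+O(b^{2\gamma}).$$

By (8), the second term contributes $\frac12\sum_jz_j\operatorname{Tr}\partial_jK+o(|z|)+O(\sqrt n\,\eta^2)$. Adding the two contributions and using (6) proves (10). ∎

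### A.4 From large scales to bounded scales

Call $\chi$ a *test function* if $\int\chi=0$ and its Fourier transform $\hat\chi(\xi)=\int e^{-i\xi\cdot u}\chi(u)\,du$ is smooth with compact support in $\{|\xi|<\omega\}$.

**Lemma 5.** *For every test function, $\int\chi F_B\to\int\chi Q$.*

*Proof.* Since $\int\chi=0$, we have $|\chi*k_s(z)|\le C_js^{-p-1}(1+|z|/s)^{-j}$ for every $j$. Use Lemma 4 for $|z|\le s\eta^{-1/4}$ and the polynomial bound on $F_B$ elsewhere. This gives

$$\int(\chi*k_s*k_s)F_B=\int(\chi*k_s)\{\bar F-\bar F(0)\}=\int(\chi*k_s)Q+o(1)=\int\chi Q+o(1),$$

where the last step holds because $Q*k_s-Q$ is constant.

It remains to treat $\chi^\circ=\chi-\chi*k_s*k_s$. Its Fourier transform vanishes for $|\xi|\le1/s$. We may therefore write $\chi^\circ=\operatorname{div}X$, where $\hat X(\xi)=-i\xi\hat\chi^\circ(\xi)/|\xi|^2$. This vector field satisfies $|X(z)|\le C_js(1+|z|/s)^{-j}$ for every $j$.

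On the overwhelming event that $\nabla^2B\succeq nI/2$ everywhere,

$$\int\chi^\circ B^*=-\int X\cdot\nabla B^*=-\int\theta\cdot X(\nabla B(\theta))\det\nabla^2B(\theta)\,d\theta.$$

It suffices to show that the last integral has negligible mean, now without restricting to this event. For $|\theta|>1$ we have $\nabla B(\theta)=n(\theta+\bar Z)$, so this range is negligible by the decay of $X$.

For $|\theta|\le1$, expand the determinant into $O(n^p)$ products, each involving at most $p$ observations. By independence,

$$\big|\mathrm E[e^{i\xi\cdot\nabla B(\theta)}\det\nabla^2B(\theta)]\big|\le n^C\,|\mathrm Ee^{i\xi\cdot w(Y,\theta)}|^{n-p}.\tag{13}$$

There is a constant $a>0$ such that $|\mathrm Ee^{i\xi\cdot w(Y,\theta)}|\le e^{-a|\xi|^2}$ for all $\xi\in\operatorname{supp}\hat\chi$ and all $\theta$. Near $\xi=0$ this follows from $\operatorname{Var}w\to K$, which is positive definite, and the bounded third moments. Away from zero it follows from (9) and the definition of $\omega$.

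On the support of $\hat X$, the bound (13) is thus at most $n^Ce^{-a/(2\eta)}$. This is negligible, and Fourier inversion completes the proof. ∎

### A.5 Removing the smoothing

**Lemma 6.** *For every test function, $\int\chi(F_A-F_B)\to0$.*

*Proof. Step 1: a representation of $\chi$.* We construct finitely many bounded, mean-zero, complex functions $f_j(Y)$, not depending on $n$, and functions $\chi_j(u;\theta)$, such that

$$\chi(u)=\sum_j\mathrm E\big[f_j(Y)\,\chi_j(u+w(Y,\theta);\theta)\big]\quad\text{for all }u,\theta.\tag{14}$$

For every $l$ they will satisfy

$$|\chi_j(u;\theta)|\le\frac{C_l}{(1+|u|)^l},\qquad|\chi_j(u;\theta)-\chi_j(u;\theta')|\le\frac{C_l\sqrt n\,\eta\,|\theta-\theta'|}{(1+|u|)^l}.\tag{15}$$

Let $\mathcal F$ consist of the bounded mean-zero functions that vanish on $\{L>T\}$ for some $T$. It is dense in the mean-zero subspace of $L^2$. For $f\in\mathcal F$ put $m_f(\xi;\theta)=\mathrm E[f(Y)e^{i\xi\cdot w(Y,\theta)}]$.

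By (9), $m_f$ converges to $\mathrm E[fe^{i\xi\cdot Z}]$ together with all its $\xi$-derivatives, uniformly in $\theta$ and locally uniformly in $\xi$. Each of these derivatives is Lipschitz in $\theta$ with constant $O(\sqrt n\,\eta)$. Equation (14) is equivalent to $\hat\chi=\sum_j\hat\chi_jm_{f_j}$. By a partition of unity, it is enough to solve this near each $\xi_0\in\operatorname{supp}\hat\chi$.

If $\xi_0\ne0$, then $e^{i\xi_0\cdot Z}$ is not almost surely constant. So some $f\in\mathcal F$ has $\mathrm E[fe^{i\xi_0\cdot Z}]\ne0$, and near $\xi_0$ we divide by $m_f$.

If $\xi_0=0$, choose a vector $f$ of $p$ functions in $\mathcal F$ with $\mathrm E[fZ^T]$ invertible. Since $\mathrm Ef=0$,

$$m_f(\xi;\theta)=P(\xi;\theta)\xi,\qquad P(\xi;\theta)=i\int_0^1\mathrm E[fw^Te^{i\tau\xi\cdot w}]\,d\tau.$$

The matrix $P$ is uniformly invertible near $\xi=0$. As $\hat\chi(0)=0$, we can write $\hat\chi(\xi)=\alpha(\xi)^T\xi=\alpha^TP^{-1}m_f$ with $\alpha$ smooth.

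In both cases the coefficients $\hat\chi_j$ have fixed compact supports. Their $\xi$-derivatives are bounded and are Lipschitz in $\theta$ with constants $O(\sqrt n\,\eta)$. This gives (15).

*Step 2: adding an observation.* Let $Y_0$ be one more independent observation, and put

$$A_+=A+Z_0\cdot\theta+g(Y_0,\theta),\qquad B_+=B+Z_0\cdot\theta+g_b(Y_0,\theta),$$

$$\Gamma=n(A^*-B^*),\qquad\Gamma_+=n(A_+^*-B_+^*).$$

By Lemma 2 and (8),

$$\sup_u|\Gamma(u)|+\sup_u|\Gamma_+(u)|\prec\sqrt n\,\eta.\tag{16}$$

Let $t$ be the minimizer of $B$ if $\nabla^2B\succeq nI/2$ everywhere, and zero otherwise. Define $t_+$ from $B_+$ in the same way. On an overwhelming event, both Hessian bounds hold, $\sup|A-B|\le nb^2$, and $L(Y_0)\le n^{1/8}$. There $|t-t_+|\le CL(Y_0)/n$.

On this event, add to $A$ or $B$ any function with Lipschitz constant at most $nb=n^{1/4}$. Every minimizer of the sum lies within $6b$ of $t$, since

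$$nr^2/4-2nb^2-nbr>0\quad\text{for }r\ge6b.\tag{17}$$

On that ball, both $Z_0\cdot\theta+g(Y_0,\theta)$ and $Z_0\cdot\theta+g_b(Y_0,\theta)$ are within $Cb\tilde D_{7b}(Y_0,t)$ of the tangent to the second function at $t$. This tangent has slope $w(Y_0,t)$, and its intercept cancels in $\Gamma_+$. Hence, for $|u|\le n^{1/8}$,

$$|\Gamma_+(u)-\Gamma(u-w(Y_0,t))|\le Cnb\,\tilde D_{7b}(Y_0,t).\tag{18}$$

Since $t$ is independent of $Y_0$, the right-hand side has mean $O(nb^{1+\gamma})=O(\eta)$.

*Step 3: exchangeability.* Apply (14) with $\theta=t$, conditionally on $Y_1,\ldots,Y_n$. Then use (18) and the decay in (15):

$$\begin{aligned}\int\chi(F_A-F_B)&=\sum_j\mathrm E\int f_j(Y_0)\chi_j(u;t)\,\Gamma(u-w(Y_0,t))\,du\\&=\sum_j\mathrm E\Big[f_j(Y_0)\int\chi_j(u;t)\Gamma_+(u)\,du\Big]+O(\eta).\end{aligned}$$

By (15) and (16), replacing $t$ by $t_+$ costs $O(n^\varepsilon\eta^2)$ for every $\varepsilon>0$.

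The resulting integral is symmetric in $Y_0,\ldots,Y_n$. We may therefore replace $f_j(Y_0)$ by $(n+1)^{-1}\sum_{i=0}^nf_j(Y_i)$, whose $L^2$-norm is $O(n^{-1/2})$. By (16) and the Cauchy–Schwarz inequality, the whole expression is $O(n^\varepsilon\eta)$. This tends to zero for small $\varepsilon$. ∎

### A.6 Proof of Theorem 1(b)

Let $N$ be a random vector with an even density whose Fourier transform is smooth and compactly supported in the open unit ball. For instance, normalize the square of the Fourier transform of a real even bump function with small support. Put $v_p=\mathrm E|N|^2$, and take $\varepsilon>0$ with $\varepsilon\ge1/\omega$.

Since $\tilde\theta$ minimizes $A$, we have $u\cdot\tilde\theta\le A^*(u)-A^*(0)$. Convexity of $F_A$ gives both $F_A(u)\le\mathrm EF_A(u+\varepsilon N)$ and $2F_A(x)\le F_A(0)+F_A(2x)$. Therefore

$$u\cdot n\mathrm E\tilde\theta\le F_A(u)-F_A(0)\le\mathrm EF_A(u+\varepsilon N)-2\mathrm EF_A(\varepsilon N)+\mathrm EF_A(2\varepsilon N).$$

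The right-hand side is the integral of $F_A$ against a test function. By Lemmas 5 and 6, it converges to the same expression with $Q$ in place of $F_A$, which equals $Q(u)+\frac32\varepsilon^2v_p$.

Thus $n\mathrm E\tilde\theta$ is bounded, and each of its limit points $\beta$ satisfies

$$u\cdot(\beta-c)\le\tfrac12|u|^2+\tfrac32\varepsilon^2v_p\quad\text{for all }u.$$

Taking $u=\beta-c$ gives $|\beta-c|\le\varepsilon\sqrt{3v_p}$. Let $\varepsilon$ decrease to $1/\omega$ and apply Lemma 3. This proves (4) with $C_p=\sqrt{3v_p}$, and (2) when $\omega=\infty$. ∎

### A.7 Proof of Theorem 3

In both cases $\hat\theta-\theta_0=o_{pr}(a_n)$, by Section A.1 and the proof of Lemma 3. Also,

$$\sup_{\mathcal N}|\bar\psi-\nabla M|=o_{pr}(a_n^2).$$

In case (b) this follows from Lemma 2(i). In case (a) it holds because a class that is Lipschitz in a bounded parameter, with square integrable Lipschitz constant and envelope, is Donsker (van der Vaart, 1998, Example 19.7). The second-order Taylor expansion of $\nabla M$ at $\theta_0$ now gives consistency of the estimators of $J$ and $\partial_jJ$.

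The matrix $\mathrm EK_n(\theta)=K(\theta)+\nabla M(\theta)\nabla M(\theta)^T$ is continuously differentiable, with the same value and derivatives as $K(\cdot)$ at $\theta_0$. In case (b), Lemma 2(i) gives $\sup\|K_n-\mathrm EK_n\|=o_{pr}(a_n)$. In case (a), $K_n$ and its first derivatives converge uniformly by the uniform law of large numbers, with integrable envelopes $L^2$ and $2HL$. Hence the estimators of $K$ and $\partial_jK$ are consistent, and so is $\hat c$.

For the last claim, we may again take $\theta_0=0$ and $J=I$. Let $\theta^\dagger=t_n$ in case (a) and $\theta^\dagger=\tilde\theta$ in case (b). Then

$$\mathrm E|\hat\theta-\theta^\dagger|=o(1/n),\qquad\sqrt n(\theta^\dagger+\bar Z)\to0\ \text{ in }L^2.$$

For case (a), both were shown in Section A.1. In case (b), the first is Lemma 3. For the second, on an overwhelming event $|\tilde\theta-t|\le6b$ by (17) and $nt=-\{I+o(1)\}\nabla B(0)$, while $\|\nabla B(0)-n\bar Z\|_2=o(\sqrt n)$.

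Extend $\mu$ to a Lipschitz function on $\mathbb R^p$. Replacing $\hat\theta$ by $\theta^\dagger$ changes its mean by $o(1/n)$. The remainder $\mu(\theta)-\mu(0)-\nabla\mu(0)\cdot\theta$ is bounded by $C|\theta|^2$ and equals $\frac12\theta^T\nabla^2\mu(0)\theta+o(|\theta|^2)$. The claim follows from (2) and the uniform integrability of $n|\theta^\dagger|^2$. ∎
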